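\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}

\title{Collision Resistance of Single-Layer Neural Nets: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
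\maketitle

\begin{abstract}
Benedetti et al.\ located a transition for collision finding in a random single-layer network with $n$ binary inputs and $m=\alpha n$ binary outputs. If the activation is constant on $[\kappa,\infty)$ and $\kappa\ll1/\sqrt\alpha$, an online algorithm finds extensive collisions at low density. If the activation changes sign at sufficiently many random thresholds in $[-\kappa,\kappa]$ and $\kappa\gg1/\sqrt\alpha$, extensive collisions have an overlap gap property (OGP) and online algorithms fail.

We give short, self-contained proofs of these statements. Both negative results come from one symmetry: reflecting a threshold about an isolated margin flips one output and no other. The online lower bound then takes one moment inequality and does not pass through an OGP. The positive result uses one sign rule and one moment estimate.

The proofs also give slightly more. The number of thresholds may be even, both online results hold at every constant distance, and the bound on the success probability improves from $2^{-\Omega(m)}$ to the nearly optimal $O(2^{-(1-\varepsilon)m})$.
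\end{abstract}

\section{Introduction}

Why should random oscillations in the activation keep an algorithm from finding collisions in a neural net? Benedetti, Bogdanov, Malatesta, M\'ezard, Perrupato, Rosen, Schwartzbach and Zecchina~\cite{BBM26} proved that they do, provided the algorithm is online and the oscillations cover a wide enough window. This paper gives a short proof of their result.

The network is a matrix $\mA\in\R^{m\times n}$ with independent $\calN(0,1/n)$ entries, followed by activations $\varphi_1,\dots,\varphi_m:\R\to\{\pm1\}$, one per row. It sends $\vx\in\{\pm1\}^n$ to $\varphi(\mA\vx)\in\{\pm1\}^m$. The entries of $\mA\vx$ are the \emph{margins} of $\vx$, and $\alpha=m/n$ is the \emph{density}. A pair $(\vx,\vy)$ \emph{collides} if $\varphi(\mA\vx)=\varphi(\mA\vy)$, and is \emph{$\delta$-extensive} if $|\vx^\top\vy|\le(1-\delta)n$. Two kinds of activation appear below.
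\begin{itemize}
\item A \emph{positive-tail activation} is any activation that is constant on $[\kappa,\infty)$.
\item The \emph{randomized oscillating activation} is
\[
\varphi_i(z)=\prod_{k=1}^K\sign(z-t_{ik}),
\]
where the thresholds $t_{ik}$ are uniform in $[-\kappa,\kappa]$, independent of each other and of $\mA$, and known to the algorithm.
\end{itemize}

The main result of~\cite{BBM26} is a transition at $\kappa=\Theta(1/\sqrt\alpha)$. It consists of an algorithm below this scale, and an overlap gap and an online lower bound above it (Theorems 1.1--1.3 there). We prove all three, under the same numbers and in forms at least as strong. No result of~\cite{BBM26} is assumed. We know of no earlier proofs other than the original ones.

\subsection{Result I: Collisions by Weighted Majority}

\begin{theorem}[Online Collision Finding]\label{thm:easy}
There are absolute constants $\alpha_0,c>0$ and an efficient online algorithm with the following property. Let $\delta\in(0,1)$, $\alpha<\alpha_0$ and $0\le\kappa\le c/\sqrt\alpha$, and let $n$ be sufficiently large. With probability at least $1/2$, the algorithm outputs a $\delta$-extensive pair all of whose margins are at least $\kappa$. This pair collides under every positive-tail activation.
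\end{theorem}

In~\cite{BBM26} this is proved for sufficiently small $\delta$. From that proof we keep the idea of placing all disagreements between $\vx$ and $\vy$ first and then following the entrywise minimum of the two margin vectors.

The sign rule is not new either. Majority votes on shrinking blocks of columns are due to Kim and Roche~\cite{KR98}, and Abbe, Li and Sly~\cite{ALS22} use targets that decrease geometrically toward a limit. Steering a Gaussian column along a chosen direction underlies the work of Fiedler, Jackson, Lacker and Niles-Weed~\cite{FJLN26}, and of Jo and Lee~\cite{JL26}, who determine the exact online threshold for a single input. Closest to our algorithm, Zhang and Sun~\cite[Section 5.3]{ZS26} complete a nearly feasible input by block votes weighted by the current deficits. What we add is a fixed schedule for which one moment estimate is the entire analysis, uniformly in $\kappa$.

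\subsection{Result II: Overlap Gaps and Online Hardness by Reflection}

The overlap gap property was introduced as an algorithmic barrier by Gamarnik and Sudan~\cite{GS17a}, and was studied for collisions under oscillating activations in~\cite{BBM25}. The $r$-wise version of~\cite{BBM26} forbids $r$ extensive collisions whose mutual overlaps all lie in a window specified by constants $2<c_1<c_2<2c_1$ (Definition~\ref{def:ogp}). We fix any such $c_1,c_2$ throughout, and write $H$ for the binary entropy.

\begin{theorem}[Overlap Gap]\label{thm:ogp}
Let $\alpha\in(0,1]$ and $r=\lceil10/\alpha\rceil$, and let $\delta\in(0,1]$ satisfy $H(\delta/(2c_1))\le\alpha/4$. There is a constant $C=C(\alpha,c_1,c_2)$ such that if
\[
\kappa^2\ge\frac{22}{\alpha}\qquad\text{and}\qquad K\ge C\frac{\kappa}{\sqrt\delta},
\]
then the randomized oscillating activation has the $r$-OGP for $\delta$-extensive collisions with probability at least $1-2^{-n}$.
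\end{theorem}

\begin{theorem}[Online Hardness]\label{thm:hard}
For all $\alpha,\varepsilon\in(0,1]$ there is a constant $C=C(\alpha,\varepsilon)$ such that if $\delta\in(0,1]$,
\[
\kappa^2\ge\frac{18}{\varepsilon\alpha}\qquad\text{and}\qquad K\ge C\frac{\kappa}{\sqrt\delta},
\]
then no online algorithm outputs a $\delta$-extensive collision for the randomized oscillating activation with probability more than $4\cdot2^{-(1-\varepsilon)\alpha n}$.
\end{theorem}

The case $\varepsilon=1/2$ contains Theorem 1.3 of~\cite{BBM26}, which is stated for odd $K$ and a suitable $\delta=\delta(\alpha)$. The exponent cannot be improved beyond $m=\alpha n$. Indeed, two fixed orthogonal inputs have independent margins, so they agree on each row with probability at least $1/2$ and collide with probability at least $2^{-m}$.

Benedetti et al.\ also give quantitative versions of both theorems in terms of a row exponent $\Lambda_{r,\delta}(\kappa,K)$. We recover these in Corollary~\ref{cor:Lambda}.

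For the OGP we keep the first-moment scheme of~\cite{BBM26}, including its entropy count and its use of Gaussian anti-concentration. Our Lemma~\ref{lem:isolate} condenses the triangle inequalities in their selection lemma. For the online bound, resampling the last columns is due to Gamarnik, K{\i}z{\i}lda\u{g}, Perkins and Xu~\cite{GKPX22,GKPX23}, and the use of Jensen's inequality in such arguments goes back to~\cite{GS17b}. K{\i}z{\i}lda\u{g} and Li~\cite{KL26} prove an online bound for matrix discrepancy by conditioning on the prefix and taking a union bound over completions, as we do. They have a small-ball estimate that is uniform over prefixes. Here there is none, and an $r$-th moment takes its place.

\paragraph{Paper Organization.} Section~\ref{sec:overview} compares the arguments with the original ones, and Section~\ref{sec:prelim} gives definitions. Theorem~\ref{thm:easy} is proved in Section~\ref{sec:alg}. Theorems~\ref{thm:ogp} and~\ref{thm:hard} are proved in Section~\ref{sec:ogp}, which can be read independently of Section~\ref{sec:alg}.

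\section{Technical Overview}\label{sec:overview}

\subsection{One Sign Rule}

The algorithm of~\cite{BBM26} first decreases an exponential potential, whose drift is found by Taylor expansion. It then refines the state on a halving sequence of critical rows, with separate invariants for the critical rows and the others.

We track only the vector $\vw$ of amounts by which the rows fall short of a target. Signing each column of a block to agree with $\vw$ creates a drift parallel to $\vw$. If $\|\vw\|$ is small enough, this drift pays off every deficit at once. We then lower the target slightly, so that only rows with unusually large noise have a deficit again. The new deficit can be paid off by a block sixteen times shorter, and after the last block none is left.

\subsection{One Reflection}

Both negative results need the probability that $r$ pairs collide on a given row to be close to $2^{-r}$. In~\cite{BBM26} this probability is expanded into $2^r$ correlations. For each of them a separated subfamily of margins is selected, the margins are sorted, and a pigeonhole argument finds a long gap of odd index. The resulting bound is one-sided, which is why $K$ must be odd.

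We need only that each pair contains one margin that is isolated from all the others. A short interval around this margin very likely contains a threshold. The side on which the threshold falls is a fair coin that affects this output alone. The $r$ pairs therefore collide independently, each with probability $1/2$.

To reach online algorithms, \cite{BBM26} proves a second OGP, for an ensemble of matrices. The algorithm is run on every matrix of the ensemble, its outputs are symmetrized by random signs, and Hoeffding's inequality places their overlaps in the forbidden window. We run the algorithm once and never compare outputs. With $\ell$ columns to go it has only $4^\ell$ possible outputs, so it suffices that no fixed pair is still likely to collide. This follows from the $r$-th moment of the conditional collision probability of a fixed pair. In that moment the margins are isolated automatically, by the noise in the unseen columns.

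\section{Preliminaries and Definitions}\label{sec:prelim}

The columns of $\mA$ are $\va_1,\dots,\va_n$. For vectors, inequalities, minima and positive parts $(\cdot)_+$ are entrywise, and $\|\cdot\|$ is the Euclidean norm. We set $\sign(0)=1$. Constants in $O(\cdot)$ are absolute. We treat $\alpha n$ as an integer; rounding it changes our probability bounds by factors independent of $n$.

\begin{definition}[Online Algorithm]
An online algorithm chooses $(x_t,y_t)\in\{\pm1\}^2$ as a measurable function of $\va_1,\dots,\va_t$, the thresholds, and its own independent coins.
\end{definition}

\begin{definition}[$r$-OGP~\cite{BBM26}]\label{def:ogp}
A tuple $(\vx_j,\vy_j)_{j=1}^r$ of $\delta$-extensive pairs is \emph{$\delta$-admissible} if
\[
1-\frac{\delta}{c_1}\le\frac{\vx_i^\top\vx_j+\vy_i^\top\vy_j}{2n}\le1-\frac{\delta}{c_2}\qquad\text{for all }i\ne j.
\]
Let $\mathsf{Coll}_{r,\delta}$ count the $\delta$-admissible tuples in which every pair collides. The network has the \emph{$r$-OGP} for $\delta$-extensive collisions if $\mathsf{Coll}_{r,\delta}=0$.
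\end{definition}

Apart from the inequalities of Markov, Jensen and H\"older, we use two textbook bounds. A standard Gaussian $G$ satisfies $\Pr[|G|>u]\le e^{-u^2/2}$ for $u\ge0$. For $p\le1/2$, a Hamming ball of radius $pN$ in $\{\pm1\}^N$ has at most $2^{H(p)N}$ points.

\section{Finding Collisions by Weighted Majority}\label{sec:alg}

Let $n\ge16$ and $J=\lfloor\log_{16}n\rfloor$. Split the columns into consecutive blocks $0,1,\dots,J$, where block $k\ge1$ has $L_k=\lceil16^{-k}n\rceil\le2\cdot16^{-k}n$ columns. This leaves at least $13n/15$ columns for block $0$. After block $k$, define the state and the deficit
\[
\vs_k=\min\Big(\sum_t x_t\va_t,\ \sum_t y_t\va_t\Big),\qquad
\vw_k=\big((\kappa+2^{-k})\one-\vs_k\big)_+,
\]
where the sums run over blocks $0,\dots,k$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm} $\mathit{DeficitVote}(\kappa,D)$\\[3pt]
{\small 1}\quad In block $0$, set $x_t=1$. Set $y_t=-1$ if $t\le D$, and $y_t=1$ otherwise.\\
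{\small 2}\quad In block $k=1,\dots,J$, on column $\va_t$, set $x_t=y_t=\sign\langle\va_t,\vw_{k-1}\rangle$.
\end{minipage}}
\end{center}

The algorithm is online and uses $O(mn)$ arithmetic operations. For an integer $0\le D\le n/2$, its output satisfies $\vx^\top\vy=n-2D$.

\begin{theorem}[Correctness of $\mathit{DeficitVote}$]\label{thm:alg}
For $\kappa\ge0$, the output satisfies $\mA\vx\ge\kappa\one$ and $\mA\vy\ge\kappa\one$ except with probability $O(\alpha(1+\kappa^2))$.
\end{theorem}

Theorem~\ref{thm:easy} follows by taking $D=\lceil\delta n/2\rceil$ and choosing $\alpha_0$ and $c$ small.

\begin{lemma}[One Block]\label{lem:block}
Fix $\vw\ge\mathbf0$ with $\|\vw\|\le L/(2\sqrt n)$, and let $\va_1,\dots,\va_L\sim\calN(\mathbf0,\mathbf I_m/n)$ be independent. There is a random vector $\vxi$ such that
\[
\sum_{t=1}^L\sign\langle\va_t,\vw\rangle\,\va_t\ \ge\ \vw+\vxi
\qquad\text{and}\qquad
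\E[\xi_i^8]=O\big((L/n)^4\big)\ \text{ for every }i.
\]
\end{lemma}

\begin{proof}
Let $\vxi$ be the sum minus its mean. If $\vw=\mathbf0$, the mean is $\mathbf0$. Otherwise the component of $\va_t$ orthogonal to $\vw$ is centered and independent of the sign, so the mean is $L\sqrt{2/(\pi n)}\,\vw/\|\vw\|\ge\vw$.

Signs do not change absolute values, so $\xi_i$ is a sum of $L$ independent centered variables with eighth moments $O(n^{-4})$. In the expansion of $\E[\xi_i^8]$, a term vanishes if some index occurs exactly once. The other terms involve at most four distinct indices. There are $O(L^4)$ of them, and each is $O(n^{-4})$ by H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For $0\le k<J$ let $E_k$ be the event $\|\vw_k\|\le16^{-k-1}\sqrt n/2$. Let $E_J$ be the event $\vw_J=\mathbf0$, on which the algorithm succeeds.

After block $0$ all partial margins are centered Gaussians of variance at most $1$. Hence $\E\|\vw_0\|^2\le(\kappa+3)^2m$, and by Markov's inequality $E_0$ fails with probability $O(\alpha(1+\kappa^2))$.

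For $k\ge1$, condition on any outcome of blocks $0,\dots,k-1$ in $E_{k-1}$. Block $k$ adds the same vector to both partial sums, and hence to their minimum. By Lemma~\ref{lem:block},
\[
\vs_k\ \ge\ \vs_{k-1}+\vw_{k-1}+\vxi\ \ge\ (\kappa+2\cdot2^{-k})\one+\vxi,\qquad\E[\xi_i^8]=O(2^{-16k}).
\]
So the $i$-th entry of $\vw_k$ is at most $|\xi_i|$, and it is zero unless $|\xi_i|>2^{-k}$. Therefore
\[
\E\|\vw_k\|^2\le2^{6k}\sum_i\E[\xi_i^8]=O(2^{-10k}m),\qquad
\Pr[\vw_k\ne\mathbf0]\le2^{8k}\sum_i\E[\xi_i^8]=O(2^{-8k}m).
\]
For $k<J$, the first bound shows that $E_k$ fails with conditional probability $O(2^{-10k}m/(2^{-8k}n))=O(4^{-k}\alpha)$. Since $16^J>n/16$, the second shows that $E_J$ fails with conditional probability $O(m/n^2)=O(\alpha/n)$. Summing over the first $k$ for which $E_k$ fails proves the theorem.
\end{proof}

\section{Establishing OGP and Online Hardness}\label{sec:ogp}

In this section $\varphi$ is the randomized oscillating activation, with $\kappa>0$ and any integer $K\ge1$. For an integer $r\ge2$ and $\eta\in(0,1]$, put
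\[
\beta_{r,\eta}=2^{-r}+e^{-\kappa^2/2}+\inf_{0<q\le\kappa}\Big[\frac{3rq}{\sqrt\eta}+\Big(1-\frac q\kappa\Big)^K\Big].
\]
Taking $q=2^{-r}\sqrt\eta/(3r)$ shows that
\begin{equation}\label{eq:beta}
\beta_{r,\eta}\le4\cdot2^{-r}\qquad\text{whenever}\qquad\kappa^2\ge2r\ \text{ and }\ K\ge3r^22^r\kappa/\sqrt\eta,
\end{equation}
because each of the four terms is then at most $2^{-r}$. Also put
\[
\gamma=\min\Big\{1-\frac2{c_1},\ \frac1{c_2}-\frac1{2c_1}\Big\},\qquad\text{so that}\qquad0<\gamma<\frac1{2c_1}<\frac1{c_2}.
\]

\begin{theorem}[First Moment]\label{thm:first}
For all $r\ge2$ and $\delta\in(0,1]$,
\[
\E[\mathsf{Coll}_{r,\delta}]\le4^{\,n+(r-1)H(\delta/(2c_1))n}\,\beta_{r,\gamma\delta}^{\,m}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ogp}]
Let $C=3r^22^r/\sqrt\gamma$. Since $2r\le22/\alpha$, the bound~\eqref{eq:beta} applies with $\eta=\gamma\delta$. Theorem~\ref{thm:first} gives
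\[
\frac1n\log_2\E[\mathsf{Coll}_{r,\delta}]\le2+\frac{\alpha r}2-\alpha(r-2)\le4-\frac{\alpha r}2\le-1,
\]
and Markov's inequality finishes the proof.
\end{proof}

\subsection{The Reflection Argument}

The next lemma is the only place where the form of the activation matters. In it, $\varphi$ denotes the activation of a single row.

\begin{lemma}[Reflection]\label{lem:row}
Let $X_1,Y_1,\dots,X_r,Y_r$ be jointly Gaussian, centered, of unit variance, and independent of the thresholds. Suppose that each $X_j$ has covariance at most $1-\eta$ with each of the other $2r-1$ variables. Then
\[
\Pr[\varphi(X_j)=\varphi(Y_j)\text{ for all }j]\le\beta_{r,\eta}.
\]
\end{lemma}

\begin{proof}
Fix $q\in(0,\kappa]$ and let $I_j=(X_j-q,X_j+q)$. Call $I_j$ \emph{clear} if $|X_j|\le\kappa-q$ and the other $2r-1$ variables are at distance at least $2q$ from $X_j$. Clear intervals are disjoint, lie in $[-\kappa,\kappa]$, and contain no variable except their centers. Call $I_j$ \emph{good} if it is clear and contains a threshold. Let $N$ be the number of good intervals.

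Condition on the Gaussians and on everything about the thresholds except, for each threshold in a clear interval, the side of the center on which it lies. These sides are independent fair coins. Reflecting a threshold in $I_j$ about $X_j$ flips $\varphi(X_j)$ and none of the other $2r-1$ outputs. So all $\varphi(Y_j)$ are now determined, while the $\varphi(X_j)$ with $I_j$ good are independent uniform signs. The $r$ equalities thus hold with conditional probability at most
\[
2^{-N}\le2^{-r}+\Big(1-\frac Nr\Big).
\]
This inequality holds at $N=0$ and at $N=r$, and hence in between by convexity.

It remains to bound $\E[1-N/r]$, which is the average over $j$ of $\Pr[I_j\text{ is not good}]$. The difference between $X_j$ and any other variable has variance at least $2\eta$, and so has density at most $1/\sqrt{4\pi\eta}$. Therefore
\[
\Pr[I_j\text{ is not clear}]\le e^{-\kappa^2/2}+\frac{2q}{\sqrt{2\pi}}+(2r-1)\frac{4q}{\sqrt{4\pi\eta}}\le e^{-\kappa^2/2}+\frac{3rq}{\sqrt\eta}.
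\]
Given the Gaussians, a clear interval contains no threshold with probability $(1-q/\kappa)^K$. Adding these terms and taking the infimum over $q$ gives $\beta_{r,\eta}$.
\end{proof}

\begin{lemma}[Isolated Inputs]\label{lem:isolate}
In a $\delta$-admissible tuple, every pair contains an input whose inner product with each of the other $2r-1$ inputs is at most $(1-\gamma\delta)n$.
\end{lemma}

\begin{proof}
The function $d(\vu,\vv)=1-\vu^\top\vv/n$ is $2/n$ times the Hamming distance, so it is a metric. Let $D_{ij}=d(\vx_i,\vx_j)+d(\vy_i,\vy_j)$. Admissibility gives $d(\vx_j,\vy_j)\ge\delta$, and $2\delta/c_2\le D_{ij}\le2\delta/c_1$ for $i\ne j$. Hence $d(\vx_i,\vy_j)\ge\delta-2\delta/c_1\ge\gamma\delta$ for all $i,j$.

Fix $j$. Choose $i\ne j$ minimizing $d(\vx_i,\vx_j)$ and $k\ne j$ minimizing $d(\vy_j,\vy_k)$. Bounding $d(\vy_i,\vy_j)$ through $\vy_k$ and $d(\vx_j,\vx_k)$ through $\vx_i$ gives
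\[
4\delta/c_2\le D_{ij}+D_{jk}\le D_{ik}+2d(\vx_i,\vx_j)+2d(\vy_j,\vy_k).
\]
We have $D_{ik}\le2\delta/c_1$, also when $i=k$. So one of $d(\vx_i,\vx_j)$ and $d(\vy_j,\vy_k)$ is at least $\delta/c_2-\delta/(2c_1)\ge\gamma\delta$. Take $\vx_j$ in the first case and $\vy_j$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
The first pair of an admissible tuple is one of the $4^n$ points of $\{\pm1\}^{2n}$, and every other pair lies within Hamming distance $\delta n/c_1$ of it. So there are at most $4^{n+(r-1)H(\delta/(2c_1))n}$ admissible tuples.

Fix one of them. In a given row, let $X_j$ be the margin of the input provided by Lemma~\ref{lem:isolate}, and $Y_j$ that of its partner. The margins of $\vu$ and $\vv$ have covariance $\vu^\top\vv/n$, so Lemma~\ref{lem:row} applies with $\eta=\gamma\delta$. The rows, together with their thresholds, are independent. Hence all $r$ pairs collide with probability at most $\beta_{r,\gamma\delta}^{\,m}$.
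\end{proof}

\subsection{A Direct Bound for Online Algorithms}

The only earlier lemma needed here is Lemma~\ref{lem:row}.

\begin{theorem}[Online Bound]\label{thm:online}
Let $r\ge2$ and $0<\eta\le\delta\le1$. Every online algorithm outputs a $\delta$-extensive collision with probability at most
\[
4^{\lceil\eta n\rceil}\big(4^n\beta_{r,\eta}^{\,m}\big)^{1/r}.
\]
\end{theorem}

\begin{proof}
Let $\ell=\lceil\eta n\rceil$, and let $\calF$ consist of the thresholds, the coins of the algorithm, and the first $n-\ell$ columns. For each fixed $\delta$-extensive pair $z=(\vx,\vy)$, put $P_z=\Pr[z\text{ collides}\mid\calF]$. Given $\calF$, the algorithm has at most $4^\ell$ possible outputs. By a union bound and Jensen's inequality,
\begin{equation}\label{eq:moment}
\Pr[\text{success}]\le4^\ell\,\E\Big[\max_zP_z\Big]\le4^\ell\Big(\sum_z\E[P_z^r]\Big)^{1/r}.
\end{equation}

The moment $\E[P_z^r]$ is the probability that $z$ collides in each of $r$ networks that share the thresholds and the first $n-\ell$ columns, and whose last $\ell$ columns are independent. In a given row, let $X_j$ and $Y_j$ be the margins of $\vx$ and $\vy$ in the $j$-th network. Their covariance is $\vx^\top\vy/n\le1-\eta$. Margins from different networks share only $n-\ell$ matrix entries, so their covariance is at most $1-\ell/n\le1-\eta$. Lemma~\ref{lem:row} and the independence of the rows give $\E[P_z^r]\le\beta_{r,\eta}^{\,m}$. The sum in~\eqref{eq:moment} has at most $4^n$ terms.
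\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $r=\lceil8/(\varepsilon\alpha)\rceil$, $\eta=\varepsilon\alpha\delta/4$ and $C=6r^22^r/\sqrt{\varepsilon\alpha}$. Since $2r\le18/(\varepsilon\alpha)$, the bound~\eqref{eq:beta} applies. By Theorem~\ref{thm:online} and $m\le n$,
\[
\log_2\Pr[\text{success}]\le2+2\eta n+\frac{2n+2m}{r}-m\le2+\frac{\varepsilon m}2+\frac{\varepsilon m}2-m.\qedhere
\]
\end{proof}

\subsection{The Original Row Exponent}

It remains to match the quantitative statements of~\cite{BBM26}. They use the exponent $\Lambda=\Lambda_{r,\delta}(\kappa,K)$ defined by
\[
2^{-\Lambda}=2^{-r}+\inf_p\Big[\big(1-c_0p\sqrt\delta/\kappa\big)^K+C_0r^2p+C_1re^{-\kappa^2/2}\Big],
\qquad0<p\le\min\Big\{1,\frac{\kappa}{c_0\sqrt\delta}\Big\}.
\]
The constant $c_0$ chosen there satisfies $0<c_0\le\sqrt\gamma$ (our $\gamma$ is their $\eta_{\mathrm{si}}$), and $C_0,C_1$ are sufficiently large constants. For us $C_0\ge2$ and $C_1\ge1$ suffice.

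\begin{corollary}[Theorem 5.1 and Corollary 5.11 of~\cite{BBM26}]\label{cor:Lambda}
For all $r\ge2$ and $\delta\in(0,1]$,
\[
\frac1n\log_2\E[\mathsf{Coll}_{r,\delta}]\le2+2(r-1)H(\delta/(2c_1))-\alpha\Lambda.
\]
If $\theta=\alpha\Lambda-2-2(r-1)\delta/c_1$ is positive, then every online algorithm outputs a $\delta$-extensive collision with probability at most $4\cdot2^{-\theta n/r}$.
\end{corollary}

\begin{proof}
Let $\eta=\gamma\delta$. Given $p$, the choice $q=c_0p\sqrt\delta\le\kappa$ has $3rq/\sqrt\eta\le3rp\le C_0r^2p$. Hence $\beta_{r,\eta}\le2^{-\Lambda}$. The first claim now follows from Theorem~\ref{thm:first}. The second follows from Theorem~\ref{thm:online}, because $2r\eta\le r\delta/c_1\le2(r-1)\delta/c_1$.
\end{proof}

Although we did not need the ensemble OGP of~\cite{BBM26}, it also follows from Lemma~\ref{lem:row}. Consider $r$ networks as in the proof of Theorem~\ref{thm:online}, with $\ell/n>\delta/c_2$. The covariance bounds in that proof hold with $\eta=\gamma\delta$ even if each network receives its own $\delta$-extensive pair. At most $4^{n+(r-1)\ell}$ tuples of pairs agree on the first $n-\ell$ coordinates. So the expected number of such tuples of $\delta$-extensive collisions is at most $4^{n+(r-1)\ell}\,2^{-m\Lambda}$, which is the bound of Lemma 5.8 there.

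\end{document}
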